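\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\V}[1]{\bm{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hw}{\hat{\bm{w}}}
\newcommand{\bw}{\bar{\bm{w}}}
\newcommand{\bp}{\bar{\bm{p}}}
\newcommand{\bF}{\bar{\bm{f}}}
\newcommand{\bt}{\bar{\bm{\tau}}}
\newcommand{\Req}[1]{eq.~\eqref{eq:#1}}
\newcommand{\Rsec}[1]{sec.~\ref{sec:#1}}
\newcommand{\Rapp}[1]{app.~\ref{app:#1}}

\title{State Evolution of High-dimensional Gaussian Labeled-unlabeled Mixture Model via Averaged Cavity Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-class Gaussian mixture with partly hidden labels is a basic model of semi-supervised learning. For this model, Gu and Obuchi derived message-passing algorithms for regularized maximum likelihood and for Bayesian estimation, and argued heuristically that a scalar recursion, state evolution, describes them exactly in high dimensions. We give a short, self-contained proof of this statement. We define a cavity message as the average of an iterate over one row or one column of the noise matrix. The resulting fields are conditionally Gaussian by construction, and the Onsager term follows from one application of the chain rule. The errors are controlled by the Gaussian Poincar\'e inequality and integration by parts. The proof needs no conditioning on past iterates, no covariances between different times, no nondegeneracy assumption, and no diagram expansion. It covers the algorithms in their original form, with data-dependent coefficients, and also yields their microscopic instability condition.
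\end{abstract}
\noindent\textbf{Keywords:} Message-passing algorithms, State evolution, Cavity method

\section{Introduction}
In semi-supervised learning, a classifier is trained on data of which only a part carries labels \cite{CSZ}. The Gaussian mixture model (GMM) is among the few settings in which the value of the unlabeled part can be computed exactly, even when the dimension $N$ is comparable to the sample size.

Gu and Obuchi \cite{GO} studied two estimators in this setting: $\ell_2$-regularized maximum likelihood estimation (RMLE) and the Bayesian posterior mean. For each they derived approximate belief propagation (ABP) and approximate message passing (AMP). Their central result is that the $t$th iterate behaves like $k_t\V{w}_0$ plus white Gaussian noise of variance $v_t$, where $\V{w}_0$ is the cluster center and $(k_t,v_t)$ obeys an explicit recursion called state evolution (SE). Their phase diagrams and error curves are all computed from this recursion.

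The derivation in \cite{GO} assumes that the messages are Gaussian. This is hard to justify because every iteration reuses the same noise matrix $A$, so that an iterate $\V{u}$ depends on each row $\V{a}_\nu$ that multiplies it. The cavity method \cite{MPV} removes the dependence by deleting the row and running the algorithm again. A rigorous treatment must then follow the effect of the deletion through all the iterations.

We average over the row instead. Writing $\E_\nu$ for integration over $\V{a}_\nu$ alone, we make the replacement
\begin{equation}
\V{a}_\nu\cdot\V{u}\ \longrightarrow\ \V{a}_\nu\cdot\E_\nu\V{u}
\label{eq:idea}
\end{equation}
at every step. The new field is exactly linear in $\V{a}_\nu$. It is therefore Gaussian given the other rows, and its gradient in $\V{a}_\nu$ is exactly $\E_\nu\V{u}$. The first property gives SE, and the second gives the Onsager term. Neither depends on how $\V{u}$ was produced, so the proof advances one step at a time.

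We review earlier proofs and summarize the results in \Rsec{related}. The model, the algorithms, and the theorem are stated in \Rsec{formulation}. The proof is in \Rsec{theory}, followed by a conclusion. The appendix contains estimates on the data-dependent coefficients, the passage to ABP, and the instability computation.

\section{Related work and main results}\label{sec:related}
\subsection{Related work}
The Bayes-optimal performance of the labeled-unlabeled GMM was computed by the replica method in \cite{Tanaka} and rigorously in \cite{LM}. The model, algorithms, recursion, and instability condition considered here are those of \cite{GO}, which builds on \cite{Kabashima,DMM}.

The standard proof of SE conditions the Gaussian matrix on all earlier iterates \cite{Bolthausen,BM}. It tracks their Gram matrices across time, and a perturbation argument is used when these are singular \cite{BMN}. Once the squared data entries in the Onsager terms are replaced by their means, the AMP of \cite{GO} falls under this theory by the usual reduction for spiked matrices \cite{FVRS}. The simplest earlier proof known to us is that of Reeves \cite{Reeves}. It couples the algorithm to a Gaussian process by orthogonalizing the history and using a Cholesky factor of the covariance across time, which is assumed positive definite. These theorems also cover nonseparable nonlinearities, which we do not treat. Their proofs use the history even when the nonlinearities are separable and only one time is of interest. Another approach expands polynomial iterations in diagrams \cite{BLM,JP}. Rigorous passages from belief propagation to AMP are given in \cite{JP} for polynomial iterations and in \cite{GP} for $\ell_2$ minimization.

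The closest works are the rigorous cavity arguments. Chen and Tang \cite{CT} introduce an auxiliary cavity iteration and show that it stays near AMP, and we follow the same plan. Their iteration deletes one more site at each step, and their comparison is a combinatorial moment computation. Bao, Han, and Xu \cite{BHX} delete a single row and column and control traces of recursively defined matrix products. The dynamical cavity method is made rigorous in \cite{DGPZ}. Gufler, Schertzer, and Schmidt \cite{GSS} identify the Onsager term as a divergence with respect to the matrix entries and apply Stein's method, using moment bounds on derivatives of every order.

Our inequalities are also known. The combination of the second-order Stein formula with the Poincar\'e inequality in Lemma~\ref{lem:onsager} is the linear approximation of Bellec and Zhang \cite{BZ}. The variance bound in Lemma~\ref{lem:gauss} is a discrete analogue of that formula; see \cite{DH}. Passing from an auxiliary process to the algorithm by Lipschitz continuity is as in \cite{BMN,Reeves}. What appears to be new is the iteration of \Req{idea}, which makes the divergence explicit and closes the induction with a single mean-square gradient bound.

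\subsection{Main results}
The paper \cite{GO} has no formally stated theorem, and Theorem~\ref{thm:SE} below is a precise version of its SE result. It covers both estimators and both algorithms, for any labeled fraction, class imbalance, noise level, and prior mismatch, and it includes the formulas for the mean squared error (MSE) and the generalization error (GE). For RMLE we require the nonlinearity to be differentiable, as the definition of the algorithm presupposes. We show that the statement is false when the nonlinearity jumps. Corollary~\ref{cor:AT} gives the instability condition.

As usual for SE, the number of iterations is arbitrary but fixed as $N\to\infty$. We do not address whether a limit of the iterates is the global minimizer or the exact posterior mean. In \cite{GO}, that identification is an expectation supported by experiments and by comparison with \cite{Tanaka}.

\section{Formulation}\label{sec:formulation}
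\subsection{Problem setting}
The data are
\begin{equation}
\V{x}_\nu=y_\nu\V{w}_0/\sqrt N+\sigma\V{g}_\nu\in\mR^N,\qquad \nu=1,\dots,M,
\end{equation}
where the $\V{g}_\nu$ are the rows of an $M\times N$ matrix $G$ of independent standard Gaussians. The labels $y_\nu=\pm1$ are independent of each other and of $G$, with $\mathbb{P}(y_\nu=1)=\rho\in[0,1]$. Of these, $M_l$ are observed and $M_u$ are hidden. We let $N\to\infty$ with $M_l/N\to\alpha_l\ge0$, $M_u/N\to\alpha_u\ge0$, and $\alpha=\alpha_l+\alpha_u\in(0,\infty)$. Put
\[
B_{\nu i}=\frac{x_{\nu i}}{\sigma^2\sqrt N},\qquad g(p)=\ln\big(\rho e^{p}+(1-\rho)e^{-p}\big).
\]
Under a centered Gaussian prior of precision $\lambda>0$, the negative log-posterior is, up to a constant,
\[
\frac12\Big(\lambda+\frac{M}{N\sigma^2}\Big)\|\V{w}\|^2-\sum_{\nu\ \mathrm{labeled}}y_\nu(B\V{w})_\nu-\sum_{\nu\ \mathrm{unlabeled}}g\big((B\V{w})_\nu\big).
\]
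RMLE seeks its minimizer, and the Bayesian approach seeks the posterior mean.

The center $\V{w}_0$ and the initial vector $\hw^{(0)}$ are deterministic and satisfy
\begin{equation}
\begin{gathered}
\frac{\|\V{w}_0\|^2}{N}\to\frac1{\lambda_0},\qquad
\frac{\V{w}_0\cdot\hw^{(0)}}{N}\to\frac{k_0}{\lambda_0},\qquad
\frac{\|\hw^{(0)}\|^2}{N}\to\frac{k_0^2}{\lambda_0}+v_0,\\
\max_i\big(|w_{0i}|+|\hat w_i^{(0)}|\big)=o(\sqrt N).
\end{gathered}
\label{eq:init}
\end{equation}
Random vectors independent of $(G,\V{y})$ are covered by conditioning. In particular, \Req{init} holds almost surely in the setting of \cite{GO}, where the coordinates are independent with $w_{0i}\sim\mathcal N(0,1/\lambda_0)$ and $\hat w_i^{(0)}\sim\mathcal N(k_0w_{0i},v_0)$.

\subsection{Approximate belief propagation and approximate message passing}
The two estimators differ only in a scalar nonlinearity:
\[
F(p,s)=g'(p)\quad\text{(Bayesian)},\qquad
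F(p,s)=\partial_p\max_z\big\{g(p+\sqrt s\,z)-z^2/2\big\}\quad\text{(RMLE)}.
\]
In both cases $T=\partial_pF$. Let $I=(0,1)$ for RMLE with $0<\rho<1$, and let $I=(0,\infty)$ otherwise. Then $|F|\le1$, and every derivative of $F$ is bounded on $\mR\times K$ for compact $K\subset I$. In the Bayesian case this follows from $g''=1-g'^2$, and for $\rho\in\{0,1\}$ the function $F$ is constant. In the remaining case the maximization is strictly concave and $F$ is the unique solution of $F=g'(p+sF)$. The claim then follows by repeatedly differentiating
\[
T=\frac{1-F^2}{1-s(1-F^2)},\qquad \partial_sF=FT.
\]

To treat all samples together, set $(F_\nu,T_\nu)=(F,T)$ for unlabeled $\nu$ and $(F_\nu,T_\nu)=(y_\nu,0)$ for labeled $\nu$. The ABP iteration of \cite{GO} is
\begin{subequations}\label{eq:ABP}
\begin{align}
p^{(t)}_{\nu\to i}&=\sum_{j\ne i}B_{\nu j}\hat w^{(t)}_{j\to\nu},\qquad
S^{(t)}_\nu=\sum_jB_{\nu j}^2\chi^{(t)}_{j\to\nu},\\
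\chi^{(t+1)}_{i\to\nu}&=\Big(\lambda+\frac\alpha{\sigma^2}-\sum_{\mu\ne\nu}B_{\mu i}^2T_\mu\big(p^{(t)}_{\mu\to i},S^{(t)}_\mu\big)\Big)^{-1},\\
\hat w^{(t+1)}_{i\to\nu}&=\chi^{(t+1)}_{i\to\nu}\sum_{\mu\ne\nu}B_{\mu i}F_\mu\big(p^{(t)}_{\mu\to i},S^{(t)}_\mu\big),
\end{align}
\end{subequations}
started from $\hat w^{(0)}_{i\to\nu}=\hat w^{(0)}_i$ and $\chi^{(0)}_{i\to\nu}=\chi_0$. The AMP iteration is
\begin{subequations}\label{eq:AMP}
\begin{align}
p^{(t)}_\nu&=(B\hw^{(t)})_\nu-\chi^{(t)}f^{(t-1)}_\nu\sum_jB_{\nu j}^2,\qquad
f^{(t)}_\nu=F_\nu\big(p^{(t)}_\nu,\chi^{(t)}/\sigma^2\big),\\
d^{(t)}_i&=\sum_\nu B_{\nu i}^2T_\nu\big(p^{(t)}_\nu,\chi^{(t)}/\sigma^2\big),\qquad
\chi^{(t+1)}=\Big(\lambda+\frac\alpha{\sigma^2}-d^{(t)}\Big)^{-1},\\
\hat w^{(t+1)}_i&=\chi^{(t+1)}\Big((B^\top\V{f}^{(t)})_i-d_i^{(t)}\hat w^{(t)}_i\Big),
\end{align}
\end{subequations}
started from $\hw^{(0)}$, $\chi^{(0)}=\chi_0$, and $\V{f}^{(-1)}=\V{0}$. The update of $\chi$ in \cite{GO} has a free index $i$, so we allow $d^{(t)}$ to be any one of the $d^{(t)}_i$ or their average.

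\subsection{State evolution}
Let $Y$ have the law of a label, and let $Z\sim\mathcal N(0,1)$ be independent of $Y$. Write
\[
m_t=\frac{k_t}{\lambda_0},\qquad q_t=\frac{k_t^2}{\lambda_0}+v_t,\qquad
P_t=\frac{m_t}{\sigma^2}Y+\frac{\sqrt{q_t}}{\sigma}Z.
\]
With $F$ and $T$ evaluated at $(P_t,\chi_t/\sigma^2)$, the SE recursion of \cite{GO} is
\begin{subequations}\label{eq:SE}
\begin{align}
\chi_{t+1}&=\Big(\lambda+\frac{\alpha}{\sigma^2}-d_t\Big)^{-1},\qquad d_t=\frac{\alpha_u}{\sigma^2}\E[T],\\
k_{t+1}&=\frac{\chi_{t+1}}{\sigma^2}\big(\alpha_l+\alpha_u\E[YF]\big),\\
v_{t+1}&=\frac{\chi_{t+1}^2}{\sigma^2}\big(\alpha_l+\alpha_u\E[F^2]\big).
\end{align}
\end{subequations}
We also allow the \emph{frozen} variant used in \cite{GO}, in which every $\chi$ variable in eqs.~\eqref{eq:ABP}--\eqref{eq:SE} is held at $\chi_0$. All limits of random quantities below are in probability.

\begin{theorem}\label{thm:SE}
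Consider either estimator, with $\chi$ updated or frozen. Fix $t\ge1$, and assume \Req{init} and $\chi_0/\sigma^2,\dots,\chi_t/\sigma^2\in I$. Then both algorithms are well defined up to time $t$ with probability tending to one, and the following hold.
\begin{enumerate}
\item[(i)] $\chi^{(t)}\to\chi_t$. For every $\psi:\mR^2\to\mR$ such that $|\psi(a)-\psi(a')|\le L(1+\|a\|+\|a'\|)\|a-a'\|$ for some constant $L$,
\begin{equation}
\frac1N\sum_{i=1}^N\Big[\psi\big(w_{0i},\hat w_i^{(t)}\big)-\E\,\psi\big(w_{0i},k_tw_{0i}+\sqrt{v_t}Z\big)\Big]\to0 .
\label{eq:law}
\end{equation}
\item[(ii)] The MSE satisfies $\|\hw^{(t)}-\V{w}_0\|^2/N\to(k_t-1)^2/\lambda_0+v_t$. Put $b=\frac{\sigma^2}2\ln\frac\rho{1-\rho}\in[-\infty,\infty]$ and $Q(x)=\mathbb P(Z>x)$. If $q_t>0$, the probability that $\operatorname{sign}(\hw^{(t)}\cdot\V{x}/\sqrt N+b)$ misclassifies a fresh sample $\V{x}$ tends to
\[
\rho\,Q\Big(\frac{m_t+b}{\sigma\sqrt{q_t}}\Big)+(1-\rho)\,Q\Big(\frac{m_t-b}{\sigma\sqrt{q_t}}\Big).
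\]
\item[(iii)] $\max_{i,\nu}|\chi^{(t)}_{i\to\nu}-\chi_t|\to0$ and $\max_\nu N^{-1}\sum_i(\hat w^{(t)}_{i\to\nu}-\hat w^{(t)}_i)^2\to0$. Hence (i) and (ii) also hold for the ABP messages sent to any sample $\nu$.
\end{enumerate}
\end{theorem}

In the Bayesian case $T\le1$, so the condition on $\chi$ holds whenever $\chi_0>0$. Its role for RMLE is discussed in \Rsec{range}.

\section{Theoretical results}\label{sec:theory}
Divide $\V{x}_\nu,\V{w}_0,\hw$ by $\sigma$, divide $\chi,v$ by $\sigma^2$, and multiply $\lambda,\lambda_0$ by $\sigma^2$. This reduces eqs.~\eqref{eq:ABP}--\eqref{eq:SE} to the case $\sigma=1$, which we assume in all proofs. Then
\[
B=A+\V{y}\V{w}_0^\top/N,\qquad A=G/\sqrt N .
\]
We also condition on the labels. By the law of large numbers, we may assume that the number of hidden labels equal to $1$ is $\rho\alpha_uN+o(N)$. Only $G$ remains random.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for arrays, and constants $C$ do not depend on $N$ or on the indices $i,\nu$. We write $\V{u}\simeq\V{u}'$ if $\|\V{u}-\V{u}'\|=o_P(\sqrt N)$.

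\subsection{Averaged cavity fields}
Let $\E_\nu$ integrate over row $\nu$ of $G$ and let $\E^i$ integrate over column $i$, with all other entries fixed. Put $D_\nu=1-\E_\nu$ and $D^i=1-\E^i$. These operators are commuting orthogonal projections in $L^2$. For random vectors $\V{u}\in\mR^N$ and $\V{f}\in\mR^M$, define the cavity versions of $A\V{u}$ and $A^\top\V{f}$ by
\begin{equation}
(\cR\V{u})_\nu=\sum_iA_{\nu i}\,\E_\nu u_i,\qquad
(\cC\V{f})_i=\sum_\nu A_{\nu i}\,\E^if_\nu .
\end{equation}
All functions of $G$ that we differentiate are smooth with derivatives of polynomial growth, a property preserved by these operations. We call such a vector \emph{regular} if
\[
\E\|\V{u}\|^2+\E\|\nabla\V{u}\|^2=O(N),
\]
where $\nabla$ is the gradient in all entries of $G$.

We use two facts about a standard Gaussian vector $\V{z}$. The first is the Poincar\'e inequality $\operatorname{Var}\phi(\V{z})\le\E\|\nabla\phi(\V{z})\|^2$ \cite[Theorem 3.20]{BoLuMa}. Applied to each row in turn, it gives
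\begin{equation}
\sum_\nu\E\|D_\nu\V{u}\|^2\le\E\|\nabla\V{u}\|^2,
\label{eq:poincare}
\end{equation}
and likewise for columns. The second concerns $\delta(\V{r})=\V{z}\cdot\V{r}-\operatorname{div}\V{r}$ for a vector field $\V{r}(\V{z})$. Integration by parts gives $\E[\delta(\V{r})\phi]=\E[\V{r}\cdot\nabla\phi]$. Using this twice, together with $\partial_j\delta(\V{r})=r_j+\delta(\partial_j\V{r})$, we obtain the second-order Stein formula
\begin{equation}
\E\,\delta(\V{r})^2=\E\|\V{r}\|^2+\E\sum_{j,l}\partial_jr_l\,\partial_lr_j\le\E\|\V{r}\|^2+\E\|\nabla\V{r}\|^2 .
\label{eq:stein}
\end{equation}

\begin{lemma}[Gaussianity]\label{lem:gauss}
Let $\V{u}\in\mR^N$ be regular and let $\V{h}=\cR\V{u}$.
\begin{enumerate}
\item[(a)] $\E h_\nu^2+\E\|\nabla h_\nu\|^2\le C$ for every $\nu$. In particular, $\V{h}$ is regular.
\item[(b)] Suppose $\|\V{u}\|^2/N\to q$. If the $\psi_\nu$ are deterministic $L_\nu$-Lipschitz functions with $\sum_\nu L_\nu^2=O(N)$, then
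\[
\frac1N\sum_\nu\big[\psi_\nu(h_\nu)-\E\psi_\nu(\sqrt qZ)\big]\to0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given the other rows, $h_\nu$ has law $\mathcal N(0,\|\E_\nu\V{u}\|^2/N)$. Its gradient in row $\nu$ is $\E_\nu\V{u}/\sqrt N$. If $\partial$ is the derivative in an entry of another row, then $\partial h_\nu=(\cR\,\partial\V{u})_\nu$, which has second moment $\E\|\E_\nu\partial\V{u}\|^2/N$. By Jensen's inequality, the quantity in (a) is at most $(2\E\|\V{u}\|^2+\E\|\nabla\V{u}\|^2)/N$.

(b) Put $X_\nu=\psi_\nu(h_\nu)$. Since the $D_\nu$ are commuting orthogonal projections,
\[
\E\Big(\sum_\nu D_\nu X_\nu\Big)^2
=\sum_{\mu,\nu}\E\big[(D_\mu X_\nu)(D_\nu X_\mu)\big]
\le\sum_{\mu,\nu}\E(D_\mu X_\nu)^2
\le\sum_{\mu,\nu}L_\nu^2\,\E(D_\mu h_\nu)^2 .
\]
The last step holds because $\psi_\nu$ multiplies a conditional variance by at most $L_\nu^2$. By \Req{poincare} and (a), the right side is $O(N)$. We may therefore replace $X_\nu$ by $\E_\nu X_\nu$ in the claim. The conditional law of $h_\nu$ gives
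\[
\big|\E_\nu X_\nu-\E\psi_\nu(\sqrt qZ)\big|
\le L_\nu\bigg(\frac{\|D_\nu\V{u}\|}{\sqrt N}+\Big|\frac{\|\V{u}\|}{\sqrt N}-\sqrt q\Big|\bigg).
\]
The sum over $\nu$ is $o_P(N)$ by the Cauchy--Schwarz inequality and \Req{poincare}.
\end{proof}

\begin{lemma}[Onsager term]\label{lem:onsager}
Let $\V{u}\in\mR^N$ be regular, $\V{h}=\cR\V{u}$, and $f_\nu=\phi_\nu(h_\nu)$. Here the $\phi_\nu$ are deterministic smooth functions with bounded derivatives, $|\phi_\nu'|\le C$, and $\sum_\nu\phi_\nu(0)^2=O(N)$. Then $\V{f}$ is regular, and
\[
\E\Big\|A^\top\V{f}-\cC\V{f}-\Big(\frac1N\sum_\nu\phi'_\nu(h_\nu)\Big)\V{u}\Big\|^2=O(1).
\]
\end{lemma}

\begin{proof}
Regularity follows from Lemma~\ref{lem:gauss}(a) and the chain rule. The $i$th coordinate of $A^\top\V{f}-\cC\V{f}$ is $\V{z}\cdot\V{r}/\sqrt N$, where $\V{z}$ is column $i$ of $G$ and $\V{r}=D^i\V{f}$. Neither $\E^i\V{f}$ nor $\E_\nu\V{u}$ depends on $G_{\nu i}$, so the divergence in $\V{z}$ is exactly
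\[
\operatorname{div}\V{r}=\sum_\nu\frac{\partial f_\nu}{\partial G_{\nu i}}=\frac1{\sqrt N}\sum_\nu\phi_\nu'(h_\nu)\,\E_\nu u_i .
\]
Apply \Req{stein} with the other columns fixed, sum over $i$, and use \Req{poincare} for columns:
\[
\E\Big\|A^\top\V{f}-\cC\V{f}-\frac1N\sum_\nu\phi_\nu'(h_\nu)\,\E_\nu\V{u}\Big\|^2\le\frac2N\E\|\nabla\V{f}\|^2=O(1).
\]
Replacing each $\E_\nu\V{u}$ by $\V{u}$ adds a vector whose mean squared norm is at most $CMN^{-2}\sum_\nu\E\|D_\nu\V{u}\|^2=O(1)$.
\end{proof}

Both lemmas hold, with the same proofs, when rows and columns are exchanged. The normalization remains $1/N$.

\subsection{SE for RMLE and the Bayesian approach}\label{sec:proof}
We now prove parts (i) and (ii) of Theorem~\ref{thm:SE}. Using the constants from \Req{SE}, define the cavity iteration by $\bw^0=\hw^{(0)}$, $\bF^{-1}=\V{0}$, and
\begin{equation}
\bp^t=m_t\V{y}+\cR\bw^t,\qquad
\bar f^t_\nu=F_\nu(\bar p^t_\nu,\chi_t),\qquad
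\bw^{t+1}=k_{t+1}\V{w}_0+\chi_{t+1}\cC\bF^t .
\label{eq:cavity}
\end{equation}
Also put $\bar\tau^t_\nu=T_\nu(\bar p^t_\nu,\chi_t)$. By Lemma~\ref{lem:gauss}(a), the chain rule, and induction, all these vectors are regular.

\paragraph{Step 1: the cavity iteration obeys SE.}
We show by induction that
\begin{equation}
\V{w}_0\cdot\bw^t/N\to m_t,\qquad \|\bw^t\|^2/N\to q_t .
\label{eq:mq}
\end{equation}
For $t=0$ this is \Req{init}. Given \Req{mq}, apply Lemma~\ref{lem:gauss}(b) to the functions $y_\nu F_\nu$, $F_\nu^2$, and $T_\nu$, evaluated at $(m_ty_\nu+\cdot\,,\chi_t)$. By \Req{SE},
\begin{equation}
\frac{\chi_{t+1}}N\,\V{y}\cdot\bF^t\to k_{t+1},\qquad
\frac{\chi_{t+1}^2}N\|\bF^t\|^2\to v_{t+1},\qquad
\frac1N\sum_\nu\bar\tau^t_\nu\to d_t .
\label{eq:fmoments}
\end{equation}
Next apply the column version to $\V{h}=\cC(\chi_{t+1}\bF^t)$ and $\psi_i(h)=\psi(w_{0i},k_{t+1}w_{0i}+[h]_R)$, where $[h]_R$ is $h$ clipped to $[-R,R]$. The Lipschitz constant of $\psi_i$ is at most $C(1+|w_{0i}|+R)$, so the lemma applies. Clipping changes the $i$th term by at most $C(1+|w_{0i}|+|h_i|)h_i^2/R$. Since $|\bar f^t_\nu|\le1$, each $h_i$ is conditionally a centered Gaussian of bounded variance. The average change thus has expectation at most $C/R$, and the same is true with $\sqrt{v_{t+1}}Z$ in place of $h_i$. Letting $N\to\infty$ and then $R\to\infty$ proves \Req{law} for $\bw^{t+1}$. Quadratic choices of $\psi$ give \Req{mq} at time $t+1$.

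\paragraph{Step 2: the cavity iteration nearly solves the AMP equations.}
Apply Lemma~\ref{lem:onsager} with $\V{u}=\bw^t$ and $\phi_\nu(h)=F_\nu(m_ty_\nu+h,\chi_t)$. Apply its column version with $\V{u}=\bF^{t-1}$ and $\phi_i(h)=k_tw_{0i}+\chi_th$. By the last limit in \Req{fmoments}, these give
\[
A^\top\bF^t\simeq\cC\bF^t+d_t\bw^t,\qquad
A\bw^t\simeq\cR\bw^t+\chi_t\bF^{t-1}.
\]
At $t=0$ the second relation is an equality, because $\bw^0$ is deterministic. Adding the rank-one part of $B$ and using eqs.~\eqref{eq:mq} and \eqref{eq:fmoments}, we obtain
\begin{equation}
\bp^t\simeq B\bw^t-\chi_t\bF^{t-1},\qquad
\bw^{t+1}\simeq\chi_{t+1}\big(B^\top\bF^t-d_t\bw^t\big).
\label{eq:near}
\end{equation}

\paragraph{Step 3: AMP follows the cavity iteration.}
We use the standard bounds
\begin{equation}
\|B\|_{\op}=O_P(1),\qquad
\max_\nu\Big|\sum_iB_{\nu i}^2-1\Big|\to0,\qquad
\max_i\sum_\nu B_{\nu i}^4=O_P(1/N),
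\label{eq:B}
\end{equation}
and the following lemma. Both are proved in \Rapp{weights}.

\begin{lemma}\label{lem:weights}
If a random array $(\theta_{\nu i})$ satisfies $\max_i\sum_\nu(\theta_{\nu i}-\bar\tau^t_\nu)^2=o_P(N)$, then $\max_i|\sum_\nu B_{\nu i}^2\theta_{\nu i}-d_t|\to0$.
\end{lemma}

This lemma is needed only because \Req{AMP} keeps the weights $B_{\nu i}^2$. With the customary weights $1/N$, it is immediate from \Req{fmoments}.

Suppose that $\hw^{(t)}\simeq\bw^t$, $\V{f}^{(t-1)}\simeq\bF^{t-1}$, and $\chi^{(t)}\to\chi_t$, as is true at $t=0$. By eqs.~\eqref{eq:near} and \eqref{eq:B}, $\V{p}^{(t)}\simeq\bp^t$. With probability tending to one, $\chi^{(t)}$ lies in a fixed compact interval $K\subset I$ around $\chi_t$, and $F,T$ are Lipschitz on $\mR\times K$. Hence $\V{f}^{(t)}\simeq\bF^t$, and Lemma~\ref{lem:weights} gives $\max_i|d_i^{(t)}-d_t|\to0$. It follows that $\chi^{(t+1)}\to\chi_{t+1}$. Using eqs.~\eqref{eq:near} and \eqref{eq:B} again gives $\hw^{(t+1)}\simeq\bw^{t+1}$, which closes the induction.

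By the Cauchy--Schwarz inequality, \Req{law} passes from $\bw^t$ to $\hw^{(t)}$. This proves (i), and $\psi(a_1,a_2)=(a_1-a_2)^2$ gives the MSE. Given the training data and the label $y$ of a fresh sample, $\hw^{(t)}\cdot\V{x}/\sqrt N$ is Gaussian with mean $y\,\V{w}_0\cdot\hw^{(t)}/N\to ym_t$ and variance $\|\hw^{(t)}\|^2/N\to q_t$. Bounded convergence gives the GE formula and proves (ii). \qed

\medskip
Part (iii) follows from the same relations \eqref{eq:near} and the mean value theorem; see \Rapp{ABP}.

\subsection{Instability condition and range of validity}\label{sec:range}
Running two cavity iterations on the same data gives the rate at which a small perturbation grows. The proof is in \Rapp{AT}.

\begin{corollary}\label{cor:AT}
Freeze $\chi$ at $\chi_0$ with $\chi_0/\sigma^2\in I$, and let $(k_0,v_0)$ be a fixed point of SE. Let $\hw^{(t)}_\varepsilon$ be the AMP iterate started from $\hw^{(0)}+\varepsilon\V{\zeta}$, where $\V{\zeta}\sim\mathcal N(\V{0},I_N)$ is independent of the data. Then, for every $t$,
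\[
\lim_{\varepsilon\to0}\ \lim_{N\to\infty}\frac{\|\hw^{(t)}_\varepsilon-\hw^{(t)}\|^2}{\varepsilon^2N}=J^t,\qquad
J=\frac{\alpha_u\chi_0^2}{\sigma^4}\,\E\big[T(P_0,\chi_0/\sigma^2)^2\big].
\]
The same holds for the ABP messages.
\end{corollary}

The perturbation therefore grows precisely when $J>1$, which is the condition derived in \cite{GO}.

We next explain the restriction $\chi_t<\sigma^2$ for RMLE with $0<\rho<1$. At the point $p_c=\frac12\ln\frac{1-\rho}{\rho}$, the function $F(\cdot,s)$ has infinite slope when $s=1$ and an upward jump when $s>1$. Thus $I$ is exactly the range of $s>0$ in which $T$ exists everywhere. If one uses the pointwise derivative away from the jump, SE fails at the first step. To see this, take $\sigma=1$, $\alpha_u>0$, frozen $\chi_0>1$, and $\hw^{(0)}=\V{w}_0=(1,\dots,1)$. The $p^{(0)}_\nu$ are then independent copies of $P_0=Y+Z$, and the law of large numbers and \Req{B} give
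\[
\V{w}_0\cdot\hw^{(1)}/N\to k_1+\chi_0\alpha_u\big(\E[ZF]-\E[T]\big).
\]
By integration by parts, the bracket is the size of the jump times the density of $P_0$ at $p_c$, which is positive. This boundary term is known for discontinuous denoisers \cite{RTA}. We make no claim at the single value $s=1$.

\section{Conclusion}
We proved the SE description of ABP and AMP in the labeled-unlabeled GMM, together with its error formulas and instability condition. The proof rests on two properties of the averaged cavity field: it is conditionally Gaussian, and it differs from the true matrix product by the Onsager term and an error of bounded mean squared norm. Lemmas~\ref{lem:gauss} and \ref{lem:onsager} allow a smooth coordinatewise nonlinearity on either side of the matrix, so they are not specific to this model. Our constants grow with the number of iterations, and controlling that growth when $J<1$ is a natural next question.

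\appendix
\section{Appendix}
\subsection{Estimates on the data-dependent coefficients}\label{app:weights}
We use one elementary observation. A sum of $O(N)$ independent centered variables with uniformly bounded fourth moments has fourth moment $O(N^2)$. By Markov's inequality and a union bound, the largest in absolute value of $O(N)$ such sums is $o_P(N)$.

\begin{proof}[Proof of \Req{B}]
For $A$, the first bound follows from $\E\|G\|_{\op}\le\sqrt M+\sqrt N$ \cite[Theorem 7.3.1]{Vershynin}. The other two follow from the observation applied to $G_{\nu i}^2-1$ and $G_{\nu i}^4-3$. The bounds pass to $B$ by the triangle inequality, since $\|B-A\|_{\op}=O(1)$ and the entries of $B-A$ are uniformly $o(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We first show that no single column has a large influence on $\bt^t$. Write $\|\V{u}\|_{L^4}=(\E\|\V{u}\|^4)^{1/4}$. Conditional Gaussianity gives
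\[
\E\|\cR\V{u}\|^4\le M\sum_\nu\E(\cR\V{u})_\nu^4\le3(M/N)^2\,\E\|\V{u}\|^4,
\]
so $\cR$, and likewise $\cC$, is bounded in this norm. It also gives $\|(\cC\bF^t)_i\|_{L^4}\le C$, and hence $\|\bar w^t_i\|_{L^4}\le C\kappa_i$, where $\kappa_i=1+|w_{0i}|+|\hat w^{(0)}_i|$. Let $\V{e}_i$ be the $i$th basis vector. Since $\E^i[A_{\nu i}\E_\nu u_i]=0$ and $\E^i(\cC\V{f})_i=0$,
\[
D^i\cR\V{u}=\cR\big(D^i\V{u}+(\E^iu_i)\V{e}_i\big),\qquad
D^i\cC\V{f}=\cC D^i\V{f}+(\cC\V{f})_i\V{e}_i .
\]
For a deterministic $L$-Lipschitz map $\Phi$, the identity $D^i\Phi(\V{p})=D^i[\Phi(\V{p})-\Phi(\E^i\V{p})]$ gives $\|D^i\Phi(\V{p})\|_{L^4}\le2L\|D^i\V{p}\|_{L^4}$. Applying these facts to \Req{cavity} yields
\begin{align*}
\|D^i\bF^t\|_{L^4}+\|D^i\bt^t\|_{L^4}&\le C\big(\|D^i\bw^t\|_{L^4}+\kappa_i\big),\\
\|D^i\bw^{t+1}\|_{L^4}&\le C\big(\|D^i\bF^t\|_{L^4}+1\big).
\end{align*}
As $D^i\bw^0=\V{0}$, all these norms are at most $C\kappa_i$ for fixed $t$. By \Req{init}, $\sum_i\kappa_i^4=o(N^2)$. Markov's inequality and a union bound now give
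\begin{equation}
\max_i\|D^i\bt^t\|=o_P(\sqrt N),\qquad \max_i|\bar w^t_i|=o_P(\sqrt N).
\label{eq:max}
\end{equation}

By the Cauchy--Schwarz inequality and \Req{B}, we may replace $\theta_{\nu i}$ by $\bar\tau^t_\nu$ in the lemma. We may then replace $B$ by $A$, because the column norms of $B-A$ tend to zero uniformly. By \Req{fmoments}, it remains to show that
\[
\sum_\nu(G_{\nu i}^2-1)\,\E^i\bar\tau^t_\nu+\sum_\nu(G_{\nu i}^2-1)\,D^i\bar\tau^t_\nu=o_P(N)
\]
uniformly in $i$. Given the other columns, the first sum has independent centered terms with uniformly bounded fourth moments, so the observation applies. The second sum is at most $O_P(\sqrt N)\max_i\|D^i\bt^t\|=o_P(N)$ in absolute value.
\end{proof}

\subsection{SE for ABP}\label{app:ABP}
We prove part (iii) of Theorem~\ref{thm:SE} by supplying error bounds for the usual expansion that leads from ABP to AMP. We show by induction that $\max_{i,\nu}|\chi^{(t)}_{i\to\nu}-\chi_t|\to0$ and that
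\begin{equation}
\hat w^{(t)}_{i\to\nu}=u_i-\chi_tB_{\nu i}\bar f^{t-1}_\nu+r_{\nu i}
\quad\text{for some $\V{u}\simeq\bw^t$ and $\|r\|=o_P(\sqrt N)$.}
\label{eq:ansatz}
\end{equation}
This implies (iii), since $\bw^t\simeq\hw^{(t)}$ and every row of $B$ has norm at most $\|B\|_{\op}$. At $t=0$, take $\V{u}=\hw^{(0)}$ and $r=0$. In the inductive step we omit the superscript $(t)$ and mark time $t+1$ by $+$. Inequalities with a constant $C$ hold with probability tending to one.

Put $e_{\nu i}=\hat w_{i\to\nu}-u_i$, $c_{\nu i}=B_{\nu i}\hat w_{i\to\nu}$, and $\gamma=\max_{\nu,i}|B_{\nu i}|$. By \Req{B}, $\gamma\to0$, and the Frobenius norms $\|B\|,\|e\|,\|c\|$ are $O_P(\sqrt N)$. Column $i$ of $c$ has norm at most $\|B\|_{\op}|u_i|+\gamma\|e\|$. By \Req{max}, this is $o_P(\sqrt N)$ uniformly in $i$.

Let $p_\nu=\sum_jc_{\nu j}$, so that $p_{\nu\to i}=p_\nu-c_{\nu i}$. The vector $(\sum_jB_{\nu j}r_{\nu j})_\nu$ has norm at most $\|B\|_{\op}\|r\|$. Thus eqs.~\eqref{eq:near}, \eqref{eq:B}, and \eqref{eq:ansatz} give $\V{p}\simeq\bp^t$. Moreover, $S_\nu\to\chi_t$ uniformly, so $f_\nu=F_\nu(p_\nu,S_\nu)$ satisfies $\V{f}\simeq\bF^t$. By the mean value theorem,
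\[
f_{\nu\to i}:=F_\nu(p_{\nu\to i},S_\nu)=f_\nu-\theta_{\nu i}c_{\nu i},
\]
where $\theta_{\nu i}$ is the value of $T_\nu(\cdot,S_\nu)$ at a point within $|c_{\nu i}|$ of $p_\nu$. By the bound on the columns of $c$, Lemma~\ref{lem:weights} applies both to $\theta_{\nu i}$ and to $T_\nu(p_{\nu\to i},S_\nu)$.

Define $\chi_i^+=(\lambda+\alpha-\sum_\nu B_{\nu i}^2T_\nu(p_{\nu\to i},S_\nu))^{-1}$, or $\chi_i^+=\chi_0$ in the frozen variant. Then $\chi_i^+\to\chi_{t+1}$ uniformly and $|\chi^+_{i\to\nu}-\chi_i^+|\le CB_{\nu i}^2$, which proves the claim about $\chi$. Next,
\[
h_i:=\sum_\nu B_{\nu i}f_{\nu\to i}=(B^\top\V{f})_i-u_i\sum_\nu B_{\nu i}^2\theta_{\nu i}-\sum_\nu B_{\nu i}^2\theta_{\nu i}e_{\nu i}.
\]
By \Req{B}, the last term, as a vector in $i$, has norm $O_P(N^{-1/2})\|e\|=O_P(1)$. Hence $\V{h}\simeq B^\top\bF^t-d_t\bw^t$. By \Req{near}, $u_i^+=\chi_i^+h_i$ satisfies $\V{u}^+\simeq\bw^{t+1}$.

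Finally, $\hat w^+_{i\to\nu}=\chi^+_{i\to\nu}(h_i-B_{\nu i}f_{\nu\to i})$, so the new remainder in \Req{ansatz} obeys
\[
|r^+_{\nu i}|\le CB_{\nu i}^2|h_i|+C|B_{\nu i}|\Big(|\chi^+_{i\to\nu}-\chi_{t+1}|+|f_\nu-\bar f^t_\nu|+|c_{\nu i}|\Big).
\]
The four terms have Frobenius norms at most $O_P(N^{-1/2})\|\V{h}\|$, $o_P(1)\|B\|$, $C\|B\|_{\op}\|\V{f}-\bF^t\|$, and $C\gamma\|c\|$. Each is $o_P(\sqrt N)$. \qed

\subsection{Microscopic instability}\label{app:AT}
We prove Corollary~\ref{cor:AT}. Condition on $\V{\zeta}$. The perturbed initial vector almost surely satisfies \Req{init} with parameters $(k_0,v_0+\varepsilon^2)$. Mark its SE constants and cavity iterates by $\varepsilon$, and suppress the argument $\chi_0$ of $F$ and $T$. By Step~3 and part (iii), it suffices to compare the two cavity iterations.

Lemma~\ref{lem:gauss}(b) also holds for Lipschitz functions of the pair $((\cR\V{u})_\nu,(\cR\V{u}')_\nu)$ when $\V{u},\V{u}'$ are regular and their Gram matrix divided by $N$ converges. The limit is the centered Gaussian pair with that covariance. Indeed, the variance bound is unchanged, and given the other rows the pair is Gaussian with covariance the normalized Gram matrix of $\E_\nu\V{u},\E_\nu\V{u}'$. Replacing these two vectors by $\V{u},\V{u}'$ in the covariance changes the Gaussian expectation by at most $L_\nu(\|D_\nu\V{u}\|+\|D_\nu\V{u}'\|)/\sqrt N$. Continuity of the matrix square root then gives the claim.

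Suppose $\|\bw^t_\varepsilon-\bw^t\|^2/N\to\Delta_t$, as holds at $t=0$ with $\Delta_0=\varepsilon^2$. Let $(\xi,\eta)$ be a centered Gaussian pair, independent of $Y$, with $\E\xi^2=q_0$, $\E(\xi+\eta)^2=q_t^\varepsilon$, and $\E\eta^2=\Delta_t$. Put $P=m_0Y+\xi$ and $P^\varepsilon=m_t^\varepsilon Y+\xi+\eta$. The pair version of the lemma gives
\[
\|\bF^t_\varepsilon-\bF^t\|^2/N\to\alpha_u\E\big(F(P^\varepsilon)-F(P)\big)^2 .
\]
Since $\bw^{t+1}_\varepsilon-\bw^{t+1}=(k^\varepsilon_{t+1}-k_0)\V{w}_0+\chi_0\,\cC(\bF^t_\varepsilon-\bF^t)$, the argument of Step~1 shows that $\Delta_{t+1}$ exists and
\[
\Delta_{t+1}=(k_{t+1}^\varepsilon-k_0)^2/\lambda_0+\alpha_u\chi_0^2\,\E\big(F(P^\varepsilon)-F(P)\big)^2 .
\]
The derivatives of $\E\phi(m+\sqrt qZ)$ in $m$ and $q$ are $\E\phi'$ and $\frac12\E\phi''$. The SE map is therefore locally Lipschitz in $(k,v)$, and $k_t^\varepsilon-k_0$ and $q_t^\varepsilon-q_0$ are $O(\varepsilon^2)$ for each $t$.

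Assume inductively that $\Delta_t=J^t\varepsilon^2+o(\varepsilon^2)$. Then $2\E[\xi\eta]=q_t^\varepsilon-q_0-\Delta_t=O(\varepsilon^2)$, so the covariance of $(\xi,\eta/\varepsilon)$ tends to $\operatorname{diag}(q_0,J^t)$. By Taylor's theorem, $F(P^\varepsilon)-F(P)=T(P)\eta+O(\varepsilon^2)$ in $L^2$. Consequently $\Delta_{t+1}/\varepsilon^2\to\alpha_u\chi_0^2\,\E[T(P)^2]\,J^t=J^{t+1}$. \qed

\end{document}
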